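\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\title{A short proof that Stackelberg Vertex Cover on trees with integer weights is pseudo-polynomial}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Stackelberg Vertex Cover on trees: a short proof}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Dynamic programming}
\keywords{Stackelberg pricing, vertex cover, uncrossing, dynamic programming}
\nolinenumbers
\hideLIPIcs

\usepackage{amsmath,amssymb}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\margin}{\operatorname{margin}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nonneg}{\mathbb{R}_0^+}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
In Stackelberg Vertex Cover, a leader prices some vertices of a graph whose other vertices have fixed weights. A follower then buys a cheapest vertex cover, and the leader tries to earn as much as possible. Scheder and Tantow recently solved the problem in $\Oh(W^3n)$ time on $n$-vertex trees with weights in $\{0,\dots,W-1\}$, using LP duality, a Split-Join lemma for instances with commitments, and an integrality lemma for prices.

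We give a short elementary proof that needs none of these tools and improves the running time to $\Oh(W^2n)$. Two uncrossing steps show that, on a bipartite graph, the optimal revenue is the maximum over all vertex covers of a quantity in which no prices occur. On a tree this quantity is maximized by deleting leaves.

We also recover their other main algorithms. Trees of visibility $k$ with arbitrary non-negative weights take $\Oh(2^kn)$ steps, which saves a factor $k$. Bipartite graphs with weights in $\{0,\dots,W-1\}$ and a given tree decomposition of width $k$ take $\Oh(nk2^kW^{2k+1})$ steps, as before. Only this last result uses duality.
\end{abstract}

\section{Introduction}

In a Stackelberg pricing game, a \emph{leader} sells items in competition with other items whose prices are fixed. Once she has announced her prices, a \emph{follower} buys a cheapest set of items that solves his optimization problem. A high price pays off only if the follower does not switch to another solution, so the leader has to optimize subject to the constraint that somebody else optimizes, too.

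Labb\'e, Marcotte and Savard~\cite{LMS} studied this model for a follower who buys a shortest path, and Cardinal et al.~\cite{MST} for one who buys a spanning tree. Briest, Hoefer and Krysta~\cite{BHK} gave a logarithmic approximation for general games with an efficient follower. Gr\"une, Henke, Rotenberg and Wulf~\cite{GHRW} proved $\Sigma_2^P$-completeness for many games in which the follower's own problem is NP-complete.

\subsection{Problem description}

An instance of Stackelberg Vertex Cover~\cite{BHK} consists of a graph $G=(V,E)$ on $n$ vertices, a partition of $V$ into \emph{priceable} vertices $P$ and \emph{fixed-price} vertices $F$, and weights $w:F\to\nonneg$. The leader chooses prices $p:P\to\nonneg\cup\{\infty\}$. The \emph{cost} $c(v)$ of a vertex is its weight or its price, and a \emph{minimum cover} is a vertex cover of $G$ of least total cost. The follower buys a minimum cover $X$, breaking ties in favour of the leader, who earns $\sum_{u\in X\cap P}p(u)$. To solve the instance is to find her largest possible revenue $\opt$ and prices that attain it.

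An edge inside $P$ makes the revenue unbounded. As usual we exclude this case, so $F$ is a vertex cover.\footnote{Infinite weights, which are allowed in~\cite{ST}, add nothing. If the fixed-price vertices of finite weight do not cover $G$, then the revenue is unbounded or every cover has infinite cost. If they do, replacing $\infty$ by a number above their total weight changes no minimum cover.} Following~\cite{ST}, we count an arithmetic operation as one step.

For bipartite graphs with all of $P$ on one side, Briest, Hoefer and Krysta~\cite{BHK} gave a polynomial algorithm, which Ba\"iou and Barahona~\cite{BB} made faster. Jungnitsch, Peis and Schr\"oder~\cite{JPS} proved that the general bipartite case is APX-hard. Eickhoff, Kauther and Peis~\cite{EKP} solved paths in linear time. By an unpublished result of the same authors, reported in~\cite{ST}, the problem is NP-complete on trees with weights in binary.

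Scheder and Tantow~\cite[Theorem~4]{ST} showed that trees with weights in $\{0,\dots,W-1\}$ can be solved in $\Oh(W^3n)$ time. Theirs is the only earlier proof we know. It extends the problem by commitments and uses LP duality to split and join committed instances at a cut vertex. A separate lemma, proved through algorithms for selling all of $P$, shows that optimal prices can be taken to be integers. A dynamic program then tries all ways of dividing the weight of a vertex among the sub-instances.

\subsection{Results and ideas}

Our main purpose is a simpler proof of this theorem. The proof also saves a factor $W$.

\begin{restatable}{theorem}{TreeResult}\label{thm:tree}
On trees with integer weights in $\{0,\dots,W-1\}$, Stackelberg Vertex Cover can be solved in $\Oh(W^2n)$ time.
\end{restatable}

The idea is to remove both the prices and the follower before designing any algorithm. Let $\delta(X)$ be the set of edges with exactly one end in $X$, and write $f(S)=\sum_{x\in S}f(x)$ for any function $f$. For a vertex cover $X$ define
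\[
 \tau(X)=\min\{w(Z) : Z\subseteq F \text{ covers } \delta(X)\},
 \qquad
 \margin(X)=\tau(X)-w(X\cap F).
\]
Thus we compare the fixed part of $X$ with the cheapest way to cover $\delta(X)$ without the leader.

\begin{restatable}{theorem}{FormulaResult}\label{thm:formula}
If $G$ is bipartite, then $\opt=\max\{\margin(X) : X \text{ is a vertex cover of } G\}$.
\end{restatable}

For example, take the path $\pi_1,a,b,\pi_2$ with priceable ends, $w(a)=3$ and $w(b)=5$. The cover $\{\pi_1,a,\pi_2\}$ contains both ends of the edge $\pi_1a$, so $Z=\{b\}$ suffices and the margin is $5-3=2$. The cover $\{a,\pi_2\}$ requires $Z=\{a,b\}$ and has margin $8-3=5$. This is the optimum, attained by $p(\pi_1)=\infty$ and $p(\pi_2)=5$.

The maximum in \cref{thm:formula} ranges over \emph{all} covers, including those that the follower would never buy. Our algorithm therefore does not have to certify that a cover is minimum. It does not search over prices either, so it needs no integrality lemma. Its only decision at a vertex is whether to put it into $X$, and the prices are filled in greedily at the end. \Cref{sec:tools,sec:trees} contain the whole proof of \cref{thm:tree} and use no outside result.

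\medskip\noindent
\textbf{Visibility and treewidth.}
The other main algorithms of~\cite{ST} follow as well. A tree $T$ has \emph{visibility} at most $k$ if every component of $T-P$ has at most $k$ neighbours in $P$. An \emph{LCA tree} has a priceable root, and its set $P$ is closed under least common ancestors. Paths and LCA trees have visibility at most $2$. The next theorem contains~\cite[Theorem~2]{ST} and improves~\cite[Theorem~3]{ST} by a factor $k$.

\begin{restatable}{theorem}{VisibilityResult}\label{thm:visibility}
On trees of visibility at most $k$ with arbitrary non-negative weights, Stackelberg Vertex Cover can be solved in $\Oh(2^kn)$ steps. In particular, LCA trees take $\Oh(n)$ steps.
\end{restatable}

The last theorem is~\cite[Theorem~5]{ST}, with the same bound. Our proof of it uses the K\H{o}nig--Egerv\'ary theorem.

\begin{restatable}{theorem}{TreewidthResult}\label{thm:treewidth}
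On bipartite graphs with integer weights in $\{0,\dots,W-1\}$ and a given tree decomposition of width $k\ge1$, Stackelberg Vertex Cover can be solved in $\Oh(nk2^kW^{2k+1})$ time.
\end{restatable}

\noindent
\textbf{Where the ideas come from.}
When $P$ lies on one side of a bipartite graph, Briest, Hoefer and Krysta~\cite{BHK} raise prices from zero along augmenting paths. They show that $\opt$ is the weight of a cheapest cover inside $F$ minus the least fixed weight of any cover. Scheder and Tantow~\cite[Lemma~13]{ST} reduce the sale of a given cover to that case by deleting the doubly covered edges. Together, these results identify the margin as the best revenue from a cover that the follower can be made to buy. Our new step is Lemma~\ref{lem:lower}: the leader can earn at least the margin of \emph{any} cover, possibly by selling a different one.

The uncrossing operation is standard. It occurs in the appendix of~\cite{ST}, as do greedy prices based on polymatroids. Our rule for deleting a leaf is the local-ratio step of Bar-Yehuda and Even~\cite{BE}, and merging tables one child at a time is the usual scheme on trees, also followed in~\cite{ST}.

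\section{Definitions and Tools}\label{sec:tools}

\subsection{Greedy prices}

Let $Q\subseteq P$ be the set of vertices that the leader wants to sell. Start with price $0$ on $Q$ and price $w(F)+1$ on $P\setminus Q$. Then go through $Q$ in any order, and raise the price of each $u\in Q$ by $\mu_u-\mu$. Here $\mu$ is the current cost of a minimum cover, and $\mu_u$ is the current cost of a cheapest cover avoiding $u$. We call the result \emph{greedy prices for $Q$}.

\begin{lemma}\label{lem:greedy}
Under greedy prices for $Q$, some minimum cover $X$ has $X\cap P=Q$, and every $u\in Q$ is avoided by some minimum cover.
\end{lemma}

\begin{proof}
Since $F$ is a cover, no minimum cover meets $P\setminus Q$. At the start we can add $Q$ to a minimum cover for free, which gives $X$. Now consider the step at $u$. If $\mu_u=\mu$, nothing changes. Otherwise all minimum covers contain $u$. After the step they cost $\mu_u$, and no cover, with or without $u$, costs less. In both cases every minimum cover stays minimum, and afterwards some minimum cover avoids $u$.
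\end{proof}

\subsection{Uncrossing Lemmas}

To \emph{uncross} two sets $Y,Z\subseteq V$ \emph{along} a set $S\subseteq V$ is to form
\[
 U^+=(Y\cap Z)\cup\bigl((Y\cup Z)\cap S\bigr),
 \qquad
 U^-=(Y\cap Z)\cup\bigl((Y\cup Z)\setminus S\bigr).
\]
Every vertex lies in as many of the new sets as of the old ones, so
\begin{equation}\label{eq:uncross}
 c(U^+)+c(U^-)=c(Y)+c(Z).
\end{equation}
Moreover, an edge of $\delta(S)$ that is covered by both $Y$ and $Z$ is covered by both $U^+$ and $U^-$. Indeed, if its end in $S$ belongs to $Y\cup Z$, then that end is in $U^+$. If not, its other end is in $Y\cap Z\subseteq U^+$. The argument for $U^-$ is symmetric.

We use this operation once for each inequality of \cref{thm:formula}.

\begin{lemma}[Upper bound]\label{lem:upper}
If $G$ is bipartite and $X$ is a minimum cover under prices $p$, then $p(X\cap P)\le\margin(X)$.
\end{lemma}

\begin{proof}
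Let $Z\subseteq F$ cover $\delta(X)$ with $w(Z)=\tau(X)$. Uncross $X$ and $Z$ along one side of the bipartition. Both $U^+$ and $U^-$ cover $\delta(X)$. Every other edge has both ends in $X$, so it has one end in $U^+$ and the other in $U^-$. Hence both sets cover $G$, and \eqref{eq:uncross} gives $2c(X)\le c(X)+w(Z)$. As $c(X)\le w(F)$ is finite, we get $p(X\cap P)+w(X\cap F)=c(X)\le\tau(X)$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $X$ is any vertex cover and $p$ are greedy prices for $Q=X\cap P$, then $p(Q)\ge\margin(X)$.
\end{lemma}

\begin{proof}
Among the subsets of $V$ that cover $\delta(X)$ and have least cost under these prices, choose $Z$ with $|Z\cap X|$ smallest. Both $X$ and $F$ cover $\delta(X)$, so $c(Z)\le c(X)$ and $c(Z)\le w(F)$. The second inequality shows that $Z$ avoids $P\setminus Q$.

Suppose that $Z$ contains some $u\in Q$. By Lemma~\ref{lem:greedy}, $G$ has a minimum cover $Y$ avoiding $u$. Uncross $Y$ and $Z$ along $X$. Again both $U^+$ and $U^-$ cover $\delta(X)$. Every other edge has both ends in $X$ and is therefore covered by $Y\cap X\subseteq U^+$. So $U^+$ covers $G$, which implies $c(U^+)\ge c(Y)$, and \eqref{eq:uncross} gives $c(U^-)\le c(Z)$. But $U^-\cap X=Y\cap Z\cap X$ is a subset of $Z\cap X$ that misses $u$. This contradicts the choice of $Z$.

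Thus $Z\subseteq F$, and $\tau(X)\le c(Z)\le c(X)=w(X\cap F)+p(Q)$.
\end{proof}

\FormulaResult*

\begin{proof}
By Lemma~\ref{lem:upper}, no prices earn more than the largest margin. If $X$ has the largest margin, then greedy prices $p$ for $Q=X\cap P$ earn at least $p(Q)$ by Lemma~\ref{lem:greedy}, and $p(Q)\ge\margin(X)$ by Lemma~\ref{lem:lower}.
\end{proof}

The proof also tells us how to solve a bipartite instance: find a cover $X$ of largest margin and output greedy prices for $X\cap P$.

\section{Trees with integer weights}\label{sec:trees}

We now carry out these two tasks on a rooted tree $T$.

\TreeResult*

\subsection{Finding the cover}

The following \emph{leaf rule} computes the cost of a cheapest cover in a forest. Let $v$ be a leaf with neighbour $u$, and let $t<\infty$ be the smaller of their two costs. If we delete $v$ and lower the cost of $u$ by $t$, then the optimum drops by exactly $t$. To see this, first lower both costs by $t$. We only need to consider covers containing exactly one of $u,v$, and each of them becomes cheaper by $t$. Now one of $u,v$ is free, so deleting $v$ does not change the optimum.

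Fix a cover $X$ of $T$. Then $\tau(X)$ is the cost of a cheapest cover of the forest $(V,\delta(X))$ when priceable vertices cost $\infty$. So give each vertex a \emph{residual} cost, initially $w(v)$ for $v\in F$ and $\infty$ for $v\in P$, and start with the \emph{score} $-w(X\cap F)$. Delete the non-root vertices of $T$ in post-order. When we delete a vertex $v$ of residual $s$ whose parent $u$ has residual $r$, we put
\begin{equation}\label{eq:t}
 t=\begin{cases}
   \min(r,s) & \text{if exactly one of $u,v$ is in $X$,}\\
   0 & \text{if both are in $X$,}
 \end{cases}
\end{equation}
add $t$ to the score, and change the residual of $u$ to $r-t$. The number $t$ is finite because $u$ or $v$ is fixed-price. The first case of \eqref{eq:t} is the leaf rule, and in the second case $v$ is isolated in what remains of the forest. Hence the final score is $\margin(X)$. All residuals stay in $\{0,\dots,W-1,\infty\}$.

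We run this procedure for all $X$ at once. At any moment, let $T_u$ consist of $u$ and the subtrees of its children deleted so far. The \emph{share} of $T_u$ in the score is the sum of the numbers $t$ over its edges, minus the weight of its fixed-price vertices in $X$. This share and the residual of $u$ depend only on the part of $X$ in $T_u$. Let $A_u[a,r]$ be the largest share among the covers of $T_u$ that leave $u$ with residual $r$ and contain $u$ (if $a=1$) or avoid $u$ (if $a=0$). The entry is $-\infty$ if there is no such cover. At the start, the only finite entries are
\[
 A_u[a,w(u)]=-a\cdot w(u)\quad\text{for } u\in F,
 \qquad
 A_u[a,\infty]=0\quad\text{for } u\in P.
\]
Deleting a child $v$ of $u$ joins $T_v$ to $T_u$ by the edge $uv$. A cover of the joined tree is a pair of covers of $T_u$ and $T_v$ that together contain at least one of $u,v$. So we go through all pairs of finite entries $A_u[a,r]$ and $A_v[b,s]$ with $a+b\ge1$, compute $t$ by \eqref{eq:t}, and record
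\[
 A_u[a,r]+A_v[b,s]+t \quad\text{as a candidate for the new entry}\quad A_u[a,r-t].
\]
Each new entry is its largest candidate, or $-\infty$ if it has none. This takes $\Oh(W^2)$ time per edge. At the end, the largest entry at the root is the largest margin, and tracing back the choices gives a cover attaining it.

\subsection{Finding the prices}

It remains to compute greedy prices. We use the textbook recursion for vertex cover on trees and move the root around.

\begin{lemma}\label{lem:linear}
On a tree with arbitrary non-negative weights, greedy prices for a given $Q\subseteq P$ can be computed in $\Oh(n)$ steps.
\end{lemma}

\begin{proof}
Let $i(v)$ and $o(v)$ be the costs of the cheapest covers of the subtree rooted at $v$ that contain and avoid $v$, respectively. With sums over the children $z$ of $v$, we have $i(v)=c(v)+\sum_z\min(i(z),o(z))$ and $o(v)=\sum_z i(z)$. Hence $d=i-o$ satisfies
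\[
 d(v)=c(v)-\sum_z\max(d(z),0).
\]
Compute $d$ for the initial prices. If the root $u$ lies in $Q$, the greedy step at $u$ adds $\mu_u-\mu=\max(-d(u),0)$ to both $p(u)$ and $d(u)$ and changes no other value of $d$. To move the root from $u$ to a child $v$, first add $\max(d(v),0)$ to $d(u)$, and then subtract the new value of $\max(d(u),0)$ from $d(v)$. A depth-first walk brings the root to every vertex in at most $2(n-1)$ moves, and we perform the greedy step at each vertex of $Q$ on the first visit.
\end{proof}

This completes the proof of \cref{thm:tree}.

\section{Bounded visibility and LCA trees}\label{sec:visibility}

For any bipartite instance and any $Q\subseteq P$, greedy prices $p$ for $Q$ satisfy
\begin{equation}\label{eq:fixedQ}
 p(Q)=\max\{\margin(X) : X\text{ is a vertex cover with } X\cap P=Q\}.
\end{equation}
Here ``$\ge$'' is Lemma~\ref{lem:lower}, and ``$\le$'' is Lemma~\ref{lem:upper} applied to the cover from Lemma~\ref{lem:greedy}. As in~\cite{ST}, we now cut the tree at its priceable vertices.

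\VisibilityResult*

\begin{proof}
We may assume $P\neq\emptyset$. For a component $K$ of $T-P$, let $N(K)\subseteq P$ be its set of neighbours, and let $T_K$ be the subtree induced by $K\cup N(K)$. These subtrees partition both the edges and the fixed-price vertices of $T$. Hence a set $X$ covers $T$ if and only if it covers each $T_K$, and then its margin is the sum of the margins of its restrictions to the $T_K$.

For $S\subseteq N(K)$, let $g_K(S)$ be the total price of $S$ under greedy prices for $S$ in the instance $T_K$. By \eqref{eq:fixedQ} applied to each $T_K$, the largest margin of a cover of $T$ with $X\cap P=Q$ is $\sum_K g_K(Q\cap N(K))$. We have to maximize this sum over $Q\subseteq P$.

Root $T$ at a priceable vertex. Each $K$ then hangs below one vertex of $N(K)$, and the other vertices of $N(K)$ hang below $K$. Write $[v\in S]\in\{0,1\}$ for the indicator of $v\in S$. For $u\in P$, let $R[u,a]$ be the largest contribution of all components in the subtree of $u$, subject to $[u\in Q]=a$. Then
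\[
 R[u,a]=\sum_{K\text{ directly below }u}\ \max_{\substack{S\subseteq N(K)\\ {[u\in S]=a}}}
 \Bigl(g_K(S)+\sum_{v\in N(K)\setminus\{u\}}R\bigl[v,[v\in S]\bigr]\Bigr).
\]
By Lemma~\ref{lem:linear}, each of the at most $2^k$ sets $S$ is handled in time linear in the number of edges of $T_K$. The total is $\Oh(2^kn)$. Tracing back from the larger entry at the root gives an optimal $Q$, and Lemma~\ref{lem:linear} applied to $T$ gives the prices.
\end{proof}

\section{Bipartite graphs of bounded treewidth}\label{sec:treewidth}

Beyond forests the leaf rule is no longer enough, and we use edge variables in place of the numbers $t$. Describing the follower by a primal and a dual solution is a standard device in pricing problems~\cite{LMS}, and the same dual variables underlie the Split-Join lemma of~\cite{ST}.

For $y:E\to\N$, let the \emph{load} $y(v)$ be the sum of $y$ over the edges at $v$. If $y(v)\le c(v)$ for all $v$, then every cover $Y$ satisfies
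\begin{equation}\label{eq:weak}
 c(Y)\ \ge\ \sum_{v\in Y}y(v)\ \ge\ y(E).
\end{equation}
The weighted K\H{o}nig--Egerv\'ary theorem~\cite[Theorem~21.1]{Schrijver} states that, for a bipartite graph and costs $c:V\to\N$, there is such a $y$ for which $y(E)$ equals the cost of a minimum cover.

Call a pair $(X,y)$ \emph{tight} if $X$ is a vertex cover, $y:E\to\N$ is zero outside $\delta(X)$, and every $v\in F$ meets the \emph{load condition}: $y(v)\le w(v)$, with equality if $v\in X$. The \emph{value} of the pair is $y(E)-w(X\cap F)$.

\begin{lemma}\label{lem:tight}
Let $G$ be bipartite with integer weights. For every tight pair, the prices $p(u)=y(u)$ earn at least its value. Some tight pair has value $\opt$.
\end{lemma}

\begin{proof}
Under these prices \eqref{eq:weak} holds for all covers, with equality for $X$. So $X$ is a minimum cover, and $p(X\cap P)=y(E)-w(X\cap F)$.

For the second claim, take the optimal greedy prices from the proof of \cref{thm:formula}. They are integers by construction. Let $X$ be the cover that the follower buys, and take $y$ from the K\H{o}nig--Egerv\'ary theorem. Both inequalities in \eqref{eq:weak} are equalities for $X$. Hence $(X,y)$ is tight, and its value is $c(X)-w(X\cap F)=\opt$.
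\end{proof}

Recall that a \emph{tree decomposition} of width $k$ is a tree whose nodes are sets of at most $k+1$ vertices, called \emph{bags}. Every edge lies in some bag, and the bags containing a given vertex form a non-empty subtree. We make the usual assumption that the input has $\Oh(n)$ bags.

\TreewidthResult*

\begin{proof}
By Lemma~\ref{lem:tight}, it suffices to find a tight pair of largest value. Every edge has an end in $F$, so such a pair has $y(e)<W$ for all $e$. Merge adjacent bags whenever one contains the other. Then there are at most $n$ bags, and adjacent bags share at most $k$ vertices. Root the decomposition, and assign each of the at most $kn$ edges of $G$ to one bag containing it.

We process the bags bottom-up. For a bag $B$ we grow a subgraph $H$, starting from the edgeless graph on $B$. A \emph{partial solution} is a pair $(X,y)$ on $H$ that is tight, except that the vertices of $B\cap F$ only need to have load below $W$. Its \emph{state} consists of $X\cap B$ and the loads on $B\cap F$. Its value is $y(E(H))-w((X\cap F)\setminus B)$. A table stores the best value for each of the at most $(2W)^{k+1}$ states. Initially this is $0$ if all loads are zero and $-\infty$ otherwise. In the following two operations, states with a load of $W$ or more are dropped.
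\begin{enumerate}
\item \textbf{Add an edge $e$ assigned to $B$.} Discard the states in which $X$ misses $e$, and keep those in which it contains both ends. For the others try each $y(e)\in\{0,\dots,W-1\}$, adding it to the value and to the loads of the fixed-price ends. Each trial changes at most two digits of the table index, so this takes $\Oh((2W)^{k+1}W)$ time.
\item \textbf{Add the finished subgraph of a child $B'$.} This subgraph contains all edges at the vertices of $B'\setminus B$, so we can \emph{forget} these vertices. That is, keep the states of $B'$ in which the fixed-price vertices of $B'\setminus B$ meet the load condition, subtract the weights of those in $X$, and retain the best value for each restriction of the state to $B\cap B'$. The child's subgraph shares no edge with $H$ and only the vertices of $B\cap B'$. So combine each state of $B$ with each of the at most $W^k$ restricted states that have the same set $X\cap B\cap B'$, adding loads and values. This takes $\Oh(k(2W)^{k+1}W^k)$ time.
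\end{enumerate}
After adding all edges and children of the root, we forget the whole root bag. This leaves the largest value of a tight pair, and tracing back gives the pair. There are at most $kn$ operations of the first kind and at most $n$ of the second. Since $k+2\le 2k+1$, the total time is $\Oh(nk2^kW^{2k+1})$.
\end{proof}

\section{Conclusion}

On a bipartite graph, the leader's problem amounts to finding a vertex cover of largest margin, after which greedy prices are optimal. On a tree with integer weights, this reduces the pseudo-polynomial algorithm to leaf deletion with one binary choice per vertex.

The proof of \cref{thm:formula} uses bipartiteness only in Lemma~\ref{lem:upper}, and there it is needed. In a triangle with one priceable vertex and two vertices of weight $1$, the leader can earn $1$, although no cover has positive margin. Our method therefore does not answer the question of Scheder and Tantow whether non-bipartite graphs of bounded treewidth admit a pseudo-polynomial algorithm.

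\section{Use of AI}

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked, and the algorithms have not been implemented.

\end{document}
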